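# Identification and estimation of arbitrary random effects in mixed fractional diffusion models from short trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ independent solutions of a scalar stochastic differential equation driven by a mixed fractional Brownian motion. Each subject has its own drift function and its own noise parameters, and no parametric form is imposed on the drifts or on the distribution of these random effects. We prove that the law of a trajectory on an arbitrarily short interval determines the joint distribution of the drift function, the two volatilities and the Hurst index $H\in(\frac12,1)$. A random state-dependent volatility can be included as well. For Brownian noise the statement is false, even on an infinite horizon. We deduce a uniformly consistent estimator based on $n$ discrete observations per subject on a fixed interval, where $n$ and $N$ may tend to infinity in any manner. For bounded drifts and common unknown noise parameters, we construct a hybrid estimator whose Wasserstein risk is at most a negative power of $\log\min(N,n)$. No estimator can improve on the order $1/\log N$, even if the drift functions are observed exactly.

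**Keywords:** random effects; mixed fractional Brownian motion; identifiability; random drift function; discrete observations.

## 1 Introduction

Repeated measurements in finance, pharmacokinetics and neuroscience vary for two reasons: every subject is exposed to noise, and different subjects obey different dynamics. Stochastic differential equations (SDEs) with random effects describe both sources of variation. A basic task is to recover the distribution of the dynamics across the population. This is difficult when the records are short, because no subject then reveals its own drift.

Nonparametric work on this task has concentrated on one or two real effects entering the drift linearly; see the survey [8]. Comte, Genon-Catalot and Samson [7] treated an additive or a multiplicative effect under Brownian noise, and Dion and Genon-Catalot [10] treated two effects. Fractional and mixed fractional noises were considered in [11] and [13]. These methods first estimate the effect of each subject. They rely on a growing horizon, except in the additive case, which reduces to deconvolution. Random effects in both coefficients have been studied under parametric assumptions, recently by Delattre and Masuda [9].

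Our starting point is the paper of Chebli, Fathallah and Slaoui [5]. Their log-prices are $Y^i_t=\theta_it+\sigma B^i_t+\gamma B^{H,i}_t$, with a random trend $\theta_i$ and unknown common parameters $(H,\gamma,\sigma)$. They estimate the distribution of the random effects when the horizon, and afterwards the number of subjects, tends to infinity. In their analysis, long memory slows down the estimation of each trend. Their application also finds different noise parameters for different assets.

We ask how much heterogeneity can be separated from such a noise on a fixed interval $[0,T]$. The model is

$$
dY^i_t=b_i(Y^i_t)\,dt+dM^i_t,\qquad Y^i_0=0,\qquad M^i=\sigma_iB^i+\gamma_iB^{H_i,i},\qquad i=1,\dots,N. \tag{1.1}
$$

The random effects $\phi_i=(b_i,\Theta_i)$, where $\Theta_i=(H_i,\gamma_i,\sigma_i)$, are i.i.d. with unknown law $\Pi$. Here $b_i$ is an arbitrary Lipschitz function. Given the effects, the $M^i$ are independent mixed fractional Brownian motions (mfBm).

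For Brownian noise, $\Pi$ cannot be recovered. A Brownian motion whose drift is $+1$ or $-1$ with equal probabilities has the same law as the diffusion with the non-random drift $\tanh$. This example is classical; see [1, 15]. Thus one cannot even decide whether random effects are present.

Our main result, Theorem 1, shows that a fractional component of any positive size removes every ambiguity of this kind: **the law of $Y^1$ on any interval $[0,T]$ determines $\Pi$.** Theorem 2 makes the recovery quantitative, from discrete observations and with unknown noise parameters. To our knowledge, these are the first such results for the law of an unrestricted random drift function observed over a fixed horizon.

The mechanism is as follows. Reweighting the data by an exponential of their increments simulates an external force on the equation. Under Brownian noise, a fast closed loop produced by this force has no effect at leading order, because $b$ integrates to zero along it. The fractional component leaves a residue, proportional to the area of a triangle inscribed in the graph of $b$. Repeating the loop amplifies the residue to order one in a vanishing amount of time.

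Three ingredients come from elsewhere. The use of fast loops to produce area terms is familiar in control theory [16]. Our extreme point argument is that of de Branges [3]. The recovery of a mixing law from repeated Bernoulli trials is classical; see [12, 18] for recent work.

Section 2 contains the preliminaries, and Section 3 the results. Examples are given in Section 4 and concluding remarks in Section 5. All proofs are in Section 6, and the Appendix states the classical tools that they use.

## 2 Preliminaries, notations and assumptions

### 2.1 Notation and assumptions

Fix $T>0$, $K\ge1$ and a compact box

$$
\mathcal T=[H_-,H_+]\times[\gamma_-,\gamma_+]\times[\sigma_-,\sigma_+]\subset(\tfrac12,1)\times(0,\infty)^2 .
$$

Let $\mathcal B$ be the set of $K$-Lipschitz functions $b:\mathbb R\to\mathbb R$ with $|b(0)|\le K$, and let $\mathcal B_0=\{b\in\mathcal B:\|b\|_\infty\le K\}$. Both sets are compact for the norm

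$$
\|b\|=\sup_{y\in\mathbb R}\frac{|b(y)|}{1+y^2}.
$$

We equip $\mathcal X=\mathcal B\times\mathcal T$ with the distance $\|b-b'\|+|\Theta-\Theta'|$ and write $W_1$ for the associated Wasserstein distance.

The law of $Y$ on $C[0,T]$ given $\phi$ is denoted by $P_\phi$. For a finite signed measure $\mu$ on $\mathcal X$, we put $P_\mu=\int P_\phi\,\mu(d\phi)$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(K,\mathcal T,T)$, which may change from line to line.

**Assumptions.**

- **(A1)** $\Pi$ is a probability measure on $\mathcal X$.
- **(A2)** The drifts belong to $\mathcal B_0$, and all subjects share one unknown $\Theta\in\mathcal T$.

**Comments on the assumptions.**

- Assumption (A1) plays the role of the compact support condition in [5]. It requires no density and allows any dependence between the components of $\phi$.
- Assumption (A2) is needed only for rates of convergence. Under (A2), we regard $\Pi$ as the law of $b$.

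### 2.2 mfBm and exponential reweighting

The process $M=\sigma B+\gamma B^H$ is centered and Gaussian, with stationary increments and variance function $V(t)=\sigma^2|t|+\gamma^2|t|^{2H}$; see [4, 6]. For a bounded function $\psi$ supported in $[0,T]$, put

$$
\kappa(t)=H(2H-1)|t|^{2H-2},\qquad \Gamma\psi=\sigma^2\psi+\gamma^2\kappa*\psi,\qquad f^\psi_t=\int_0^t\Gamma\psi(s)\,ds .
$$

The Wiener integral $\int\psi\,dM$ has variance $\int\psi\,\Gamma\psi\le C\|\psi\|_2^2$, and its covariance with $M_t$ is $f^\psi_t$.

For a bounded measurable $g$, let $Y[g]$ solve $y_t=\int_0^tb(y_s)\,ds+M_t+g_t$, so that $Y=Y[0]$. Gronwall's lemma gives

$$
\|Y[g]\|_\infty\le C(1+\|M\|_\infty+\|g\|_\infty),\qquad
\|Y[g]-Y[\tilde g]-(g-\tilde g)\|_\infty\le C\|g-\tilde g\|_1 . \tag{2.1}
$$

The solution is continuous in $(b,M)$, and the law of $M$ is weakly continuous in $\Theta$. Hence $\phi\mapsto P_\phi$ is weakly continuous.

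Define the weight

$$
S(\psi)=\exp\Big(\int\psi\,dY-\frac12\int\psi\,\Gamma\psi\Big).
$$

It involves $Y$ and $\Theta$ but not $b$, and it has moments of all orders. For bounded measurable $\Phi$, the Cameron–Martin formula (Theorem A.1) gives

$$
\mathbb E_\phi\big[S(\psi)\Phi(Y)\big]=\mathbb E\Big[\exp\Big(\int\psi_t\,b(Y[f^\psi]_t)\,dt\Big)\,\Phi(Y[f^\psi])\Big]. \tag{2.2}
$$

### 2.3 Approximation of a distribution using Bernoulli trials

Let $k\ge2$ and $D=2k^2$, and enumerate $k^{-1}\mathbb Z\cap[-k,k]$ as $y_0=0,y_1,\dots,y_D$. The index set $\mathcal J=\{0,\dots,D\}\times\{1,\dots,k^4\}$ has $q\le3k^6$ elements. For $b\in\mathcal B_0$, $j=(l,r)\in\mathcal J$ and $A\subset\mathcal J$, set

$$
\lambda_j(b)=\begin{cases}b(0),&l=0,\\ b(y_l)-b(0),&l\ge1,\end{cases}
\qquad w_b(A)=\prod_{j\in A}e^{\lambda_j(b)-2K},\qquad w_\Pi=\int w_b\,\Pi(db).
$$

Thus $w_b(A)$ is the probability that all trials in $A$ succeed, when the trials are independent and trial $j$ succeeds with probability $e^{\lambda_j(b)-2K}$.

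By inclusion–exclusion, every function $w$ on the subsets of $\mathcal J$ has a unique expansion

$$
w(A)=\sum_{E\subset\mathcal J}\check w(E)\,\mathbf 1_{\{A\subset E\}},\qquad \check w(E)=\sum_{A\supset E}(-1)^{|A\setminus E|}w(A).
$$

We put $\|w\|_*=\sum_E|\check w(E)|$.

**Lemma 1.**

1. *The norm $\|\cdot\|_*$ is submultiplicative for the pointwise product. Moreover $\|1\|_*=\|w_b\|_*=1$, and the function $A\mapsto\mathbf 1_{\{j\in A\}}$ has norm $2$.*
2. *For probability measures $\Pi,\Pi'$ on $\mathcal B_0$, we have $W_1(\Pi,\Pi')\le C/k+C\|w_\Pi-w_{\Pi'}\|_*$.*

## 3 Estimation procedure

The data are $Y^i_{rh}$ for $0\le r\le n$ and $1\le i\le N$, where $h=T/n$. The horizon $T$ is fixed throughout.

### 3.1 Identification of the random effects distribution

**Theorem 1.** *Let $T>0$ be arbitrary. If $\mu$ is a finite signed measure on $\mathcal X$ and $P_\mu=0$, then $\mu=0$. In particular, under (A1), the law of $(Y_t)_{0\le t\le T}$ determines the joint law of $(b,H,\gamma,\sigma)$.*

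**Remark 1.** The condition $\gamma>0$ cannot be removed. Take $\gamma=0$ and $\sigma=1$. The equal mixture of the drifts $\pm1$ has density $\cosh(Y_T)e^{-T/2}$ with respect to Wiener measure. Since $\tanh'+\tanh^2=1$, the formulas of Girsanov and Itô give the same density for $b=\tanh$, for every $T$. All three drifts lie in $\mathcal B_0$.

**Remark 2.** For $H>\frac34$, the law of $M$ is equivalent to that of $\sigma B$ [6]. A single path then does not reveal $(H,\gamma)$, or even the presence of the fractional component. Theorem 1 holds in this range too.

The volatility may also be a random function. Suppose that we observe $X=\Lambda(Y)$, where $\Lambda$ is $C^1$ and $\Lambda'>0$. This is the Lamperti form of the Stratonovich equation

$$
dX=a(X)\,dt+s(X)\circ dM,\qquad s=\Lambda'\circ\Lambda^{-1},\qquad a=(\Lambda'b)\circ\Lambda^{-1}.
$$

Since $s$ carries the scale of the noise, we normalize $\sigma=1$.

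**Corollary 1.** *Let $(\Lambda,\phi)$ have any joint law such that $\phi\in\mathcal X$ and $\sigma=1$, and let $Y$ have conditional law $P_\phi$ given $(\Lambda,\phi)$. Then the law of $(X_t)_{0\le t\le T}$ determines the joint law of $(\Lambda,\phi)$.*

A minimum distance estimator in the sense of Wolfowitz [19] now gives consistency. Choose a sequence $(\Phi_m)_{m\ge1}$ of $1$-Lipschitz functions on $C[0,T]$, bounded by $1$, which separates measures. Put

$$
\rho(P,Q)=\sum_{m\ge1}2^{-m}\Big|\int\Phi_m\,d(P-Q)\Big|.
$$

Let $\mathbb P_{n,N}$ be the empirical law of the linearly interpolated trajectories, and let $\widetilde\Pi_{n,N}$ be a measurable minimizer of $\Pi\mapsto\rho(\mathbb P_{n,N},P_\Pi)$.

**Corollary 2.** *As $\min(N,n)\to\infty$, we have $\sup_\Pi\mathbb E\,W_1(\widetilde\Pi_{n,N},\Pi)\to0$, where the supremum is over all laws satisfying (A1).*

### 3.2 Estimation of the model parameters

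Assume (A2) for the rest of this section. We estimate $\Theta$ from the first $N_1=\lfloor N/2\rfloor$ subjects, by a short-time version of the moment method of [5]. Put

$$
s=h\lceil n/\sqrt N\rceil,\qquad Q(t)=\frac1{N_1}\sum_{i\le N_1}(Y^i_t)^2,\qquad \eta(t)=Q(2t)-2Q(t),
$$

and define

$$
\widehat H=\frac12\log_2\frac{\eta(2s)}{\eta(s)},\qquad
\widehat\gamma^2=\frac{\eta(s)}{(2^{2\widehat H}-2)s^{2\widehat H}},\qquad
\widehat\sigma^2=\frac{Q(s)}s .
$$

Each estimator is projected in turn onto its admissible interval. We take $\widehat H=H_-$ if the logarithm is undefined.

**Proposition 1.** *For $\min(N,n)$ large enough, $\mathbb E|\widehat\Theta-\Theta|\le C\min(N,n)^{-c}$.*

### 3.3 Nonparametric estimation of the random effects distribution

We now construct weights under which one trajectory imitates the Bernoulli trials of Section 2.3. Let $\vartheta=\min(2H_--1,\,1-H_+)$, and set

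$$
c_1=6+8/\vartheta,\qquad c_2=14+2c_1,\qquad c_3=(14+c_2)/\vartheta,
$$

$$
\omega=k^{-c_1},\qquad\delta=k^{-c_2},\qquad\tau=k^{-c_3},\qquad\varepsilon=\gamma^2\sigma^{-2}\tau^{2H-1}.
$$

We take $k$ large enough that $\tau\le T$ and $\varepsilon\le\frac14$ for all $\Theta\in\mathcal T$. With $\ell=1/(D+1)$ and $u_l=l\ell$, define the following functions on $[0,1]$.

- The function $F_0$ is continuous and piecewise linear. For $l=1,\dots,D$, it moves from $0$ to $y_l$ on $[u_l-\delta,u_l]$, equals $y_l$ on $[u_l,u_l+\ell/2]$, and returns to $0$ in time $\delta$. It vanishes elsewhere.
- For $j=(l,r)\in\mathcal J$, the function $\chi_j$ is the symmetric tent with support $I_j=[u_l+r\omega-\delta,\,u_l+r\omega+\delta]$ and integral $1/\kappa(r\omega)$.

The intervals $I_j$ are disjoint, and $I_j\subset[u_l,u_l+\ell/4]$. In particular, $F_0=y_l$ on $I_j$.

Let $\mathcal K$ be the integral operator on $[0,1]$ with kernel $\kappa(s-s')$. Its norm is at most $2$ on both $L^1$ and $L^\infty$. For $A\subset\mathcal J$, put

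$$
F_j=\frac{\sigma^2}{\varepsilon}\chi_j,\qquad F_A=F_0+\sum_{j\in A}F_j,\qquad
\psi_A(t)=\frac{\big((I+\varepsilon\mathcal K)^{-1}F_A'\big)(t/\tau)}{\sigma^2\tau}\,\mathbf 1_{[0,\tau]}(t).
$$

By the homogeneity of $\kappa$, we have $f^{\psi_A}_t=F_A(t/\tau)$ for $t\le\tau$.

**Proposition 2.** *For all $b\in\mathcal B_0$ and $\Theta\in\mathcal T$, the function $m_b(A)=e^{-2K|A|}\,\mathbb E_\phi S(\psi_A)$ satisfies*

$$
\|m_b-w_b\|_*\le C/k .
$$

The choice of norm is essential. Inclusion–exclusion can amplify an arbitrary error by a factor exponential in $q$, so a bound for each $A$ separately would not suffice.

Let $\widehat\psi_A$ and $\widehat v_A$ denote $\psi_A$ and $\int\psi_A\Gamma\psi_A$ computed at $\widehat\Theta$. Let $\widehat\psi_{A,r}$ be the average of $\widehat\psi_A$ over $[rh,(r+1)h]$. From the remaining subjects, compute

$$
\widehat w(A)=\frac{e^{-2K|A|}}{N-N_1}\sum_{i>N_1}\exp\Big(\sum_{r=0}^{n-1}\widehat\psi_{A,r}\big(Y^i_{(r+1)h}-Y^i_{rh}\big)-\frac{\widehat v_A}2\Big).
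$$

The hybrid estimator $\widehat\Pi_{n,N}$ is a measurable minimizer of $\Pi\mapsto\|\widehat w-w_\Pi\|_*$ over the probability measures on $\mathcal B_0$.

**Theorem 2.** *Assume (A2). There is $c_0>0$, depending only on $(K,\mathcal T,T)$, with the following properties.*

1. *If $k=\lfloor(\log\min(N,n))^{c_0}\rfloor$ and $\min(N,n)$ is large enough, then*
$$
\sup_{\Pi,\Theta}\ \mathbb E\,W_1(\widehat\Pi_{n,N},\Pi)\le C\big(\log\min(N,n)\big)^{-c_0}.
$$
2. *For $N\ge2$, every estimator $\overline\Pi$ satisfies $\sup_\Pi\mathbb E\,W_1(\overline\Pi,\Pi)\ge c/\log N$, even if it is given $\Theta$ and the functions $b_1,\dots,b_N$.*

When $n$ grows at least like a positive power of $N$, the minimax risk therefore lies between two powers of $1/\log N$. By Remark 1, it stays bounded away from zero in the Brownian model.

## 4 Examples

**The mixed fractional Black–Scholes model.** Constant drifts give the model of [5]. Corollary 2 covers every $H\in(\frac12,1)$ and asset-specific noise parameters, with no growing horizon and no prescribed order of limits. It also gives a consistent test of the hypothesis that all drifts are constant, against any fixed alternative satisfying (A1). By Remark 1, no such test exists for Brownian noise.

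**Nonlinear vector effects.** Let $u\mapsto b_u\in\mathcal B$ be continuous on a compact subset of $\mathbb R^d$. By Theorem 1, the law of $u$ is identifiable if and only if this map is injective. This covers the Vasicek drift $u_1-u_2y$ and saturating drifts such as $u_1-u_2y/(u_3+|y|)$ with $u_2,u_3>0$.

If moreover (A2) holds and $|u-u'|\le C\|b_u-b_{u'}\|^a$ for some $a\in(0,1]$, we may push $\widehat\Pi_{n,N}$ forward by a nearest-point projection onto the family. By Jensen's inequality, the resulting estimator of the law of $u$ has $W_1$-risk $O\big((\log\min(N,n))^{-ac_0}\big)$.

## 5 Conclusion

Under mixed fractional noise, short trajectories determine the joint distribution of all the coefficients of a scalar autonomous SDE in the class considered here. The memory that slows down the estimation of an individual trend also makes the population identifiable.

The quantitative theory is incomplete. Our exponent $c_0$ is small, and we do not determine the optimal one. For unbounded drifts or random noise parameters, we prove consistency without a rate. The estimator of Theorem 2 shows what the data contain, but it is not intended for numerical use. Multivariate equations and purely fractional noise are not covered.

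## 6 Proofs of main results

### 6.1 Proof of Lemma 1

Submultiplicativity follows from $\mathbf 1_{\{A\subset E\}}\mathbf 1_{\{A\subset E'\}}=\mathbf 1_{\{A\subset E\cap E'\}}$. Also $1=\mathbf 1_{\{A\subset\mathcal J\}}$ and $\mathbf 1_{\{j\in A\}}=1-\mathbf 1_{\{A\subset\mathcal J\setminus\{j\}\}}$. Finally, $\check w_b$ is the law of the set $E$ of successful trials, so $\|w_b\|_*=1$.

For the second assertion, let $\widehat p_l$ be the frequency of successes among the $k^4$ trials $(l,r)$, projected onto $[e^{-4K},1]$. Put $\widehat\lambda_l=2K+\log\widehat p_l$. Then

$$
\mathbb E\max_l|\widehat\lambda_l-\lambda_{(l,1)}(b)|\le e^{4K}\sqrt{(D+1)/k^4}\le C/k .
$$

Let $b_E$ take the value $\widehat\lambda_0$ at $0$ and $\widehat\lambda_0+\widehat\lambda_l$ at $y_l$ for $l\ge1$. Interpolate linearly, and extend by constants outside $[-k,k]$. Then $\|b_E\|_\infty\le4K$ and $\mathbb E\|b_E-b\|\le C/k$.

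Hence $\Pi$ is within $C/k$, in $W_1$, of the image of $\check w_\Pi$ under $E\mapsto b_E$. The same holds for $\Pi'$, and the two images are within $C\|w_\Pi-w_{\Pi'}\|_*$ of each other. ∎

### 6.2 Proof of Theorem 1

Call $\mu$ *null* if $P_\mu=0$. The null measures form a weak\* closed subspace. Suppose that it is nontrivial. Lemma A.3 provides a null measure $\mu\ne0$ with the following property:

$$
\text{if $g$ is continuous on $\operatorname{supp}\mu$ and $g\mu$ is null, then $g$ is constant on $\operatorname{supp}\mu$.} \tag{6.1}
$$

We shall prove that $\mu=0$, which is a contradiction.

Put $t_*=T/2$. A *test function* is a bounded Lipschitz function $\Phi$ of finitely many values $Y_s$ with $s\in(0,T]\setminus\{t_*\}$. Test functions separate measures on $C[0,T]$. In this proof, constants may also depend on $\Phi$ and on the fixed levels $x,y$ of Step 3.

**Step 1: the noise parameters are constant on $\operatorname{supp}\mu$.** For small $\delta>0$, let $\xi=Y_{t_*+\delta}-2Y_{t_*}+Y_{t_*-\delta}$, and let $\xi_0$ be the same expression for $M$. Then

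$$
v_\delta:=\operatorname{Var}\xi_0=2\sigma^2\delta+\gamma^2(4-2^{2H})\delta^{2H}.
$$

The difference $\xi-\xi_0=\int_{t_*}^{t_*+\delta}(b(Y_u)-b(Y_{u-\delta}))\,du$ has $L^2$ norm $O(\delta^{3/2})$. Therefore $\mathbb E|\xi^2-\xi_0^2|=O(\delta^2)$.

Let $f_t=\operatorname{Cov}(M_t,\xi_0)$. Using $\operatorname{Cov}(M_t,M_u)=\frac12(V(t)+V(u)-V(t-u))$, we obtain

$$
|f_t|\le C\delta\ \text{ if }|t-t_*|\le2\delta,\qquad |f_t|\le C\delta^2|t-t_*|^{2H-2}\ \text{ otherwise.}
$$

So $\|f\|_1=O(\delta^2)$, and $f_s=O(\delta^2)$ at the times used by $\Phi$.

The process $M-f\xi_0/v_\delta$ is independent of $\xi_0$, and so is $Y^\perp=Y[-f\xi_0/v_\delta]$. By (2.1), $|\Phi(Y)-\Phi(Y^\perp)|\le C\delta|\xi_0|$. It follows that $\mathbb E[(\xi_0^2-v_\delta)\Phi(Y)]=O(\delta^{5/2})$. Thus, uniformly in $\phi$,

$$
\mathbb E_\phi[\xi^2\Phi]=v_\delta\,\mathbb E_\phi\Phi+O(\delta^2). \tag{6.2}
$$

Define a signed measure $\nu$ as the sum of two parts. The first is an atom at $1$ of mass $\int2\sigma^2\mathbb E_\phi\Phi\,d\mu$. The second is the image of $\gamma^2(4-2^{2H})\mathbb E_\phi\Phi\,\mu(d\phi)$ under $\phi\mapsto2H$. Integrating (6.2) against $\mu$ gives $\int\delta^u\nu(du)=O(\delta^2)$.

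For $\operatorname{Re}z<1$,

$$
\int\frac{\nu(du)}{u-z}=\int_0^1\delta^{-z-1}\int\delta^u\,\nu(du)\,d\delta .
$$

The left side is holomorphic outside $[1,2H_+]$, and the right side is holomorphic for $\operatorname{Re}z<2$. Together they define an entire function that vanishes at infinity, hence is zero. All moments of $\nu$ vanish, so $\nu=0$.

The two parts of $\nu$ have disjoint supports, so each is zero. As $\Phi$ is arbitrary, the measures $\sigma^2\mu$, $\gamma^2\mu$ and $\gamma^2H\mu$ are null. By (6.1), $\Theta$ is constant on $\operatorname{supp}\mu$.

From now on, we view $\mu$ as a measure on drifts. After dividing $Y$ by $\sigma$ and enlarging $K$, we may assume that $\sigma=1$.

**Step 2: an identity for the equation with impulses.** Take times $0\le t_0<\dots<t_L<T$ and real numbers $z_0,\dots,z_L$. Put $x_{-1}=0$ and $x_j=z_0+\dots+z_j$, and define

$$
J_t=\sum_jz_j\mathbf 1_{\{t>t_j\}},\qquad r_t=\gamma^2\sum_jz_j\int_0^t\kappa(u-t_j)\,du,\qquad Z=Y[J+r]-J .
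$$

The process $Z$ is continuous and satisfies $Z_t=\int_0^tb(J_u+Z_u)\,du+M_t+r_t$. We claim that

$$
\int\mathbb E\big[e^{U}\Phi(J+Z)\big]\mu(db)=0,\qquad\text{where } U=\sum_{j=0}^L\int_{x_{j-1}}^{x_j}b(Z_{t_j}+u)\,du . \tag{6.3}
$$

Apply (2.2) with $\psi=\sum_jz_j\zeta^{-1}\mathbf 1_{[t_j,t_j+\zeta]}$. The left side has zero $\mu$-integral, since $S(\psi)\Phi(Y)$ is a fixed function of $Y$.

Write $f^\psi=J^\zeta+r^\zeta$ with $J^\zeta_t=\int_0^t\psi$. As $\zeta\to0$, we have $J^\zeta\to J$ pointwise and in $L^1$, and $r^\zeta\to r$ uniformly. By (2.1), $Y[f^\psi]-J^\zeta\to Z$ uniformly. The substitution $u=J^\zeta_t$ on each pulse shows that the exponent in (2.2) tends to $U$. This exponent is bounded by a constant times $1+\|M\|_\infty$, uniformly in $\zeta$ and $b$. Dominated convergence gives (6.3).

Suppose now that $x_L=0$. Summation by parts, applied to a primitive of $b$, gives

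$$
U=-\sum_{j=0}^{L-1}\int_{Z_{t_j}}^{Z_{t_{j+1}}}g_j(u)\,du,\qquad g_j(u)=b(x_j+u)-b(u). \tag{6.4}
$$

Each $g_j$ is $2K$-Lipschitz and bounded by $K|x_j|$. In this case we also have

$$
r_t=\gamma^2\big[(\kappa*J)(t)-(\kappa*J)(0)\big]. \tag{6.5}
$$

**Step 3: the drifts in $\operatorname{supp}\mu$ differ by affine functions.** Fix $x,y\in\mathbb R$. Take $t_j=j\delta$ and $L=3\lfloor\delta^{1-2H}\rfloor$. For $j<L$, let $x_j$ equal $x$, $y$ or $0$ according as $j\equiv0$, $1$ or $2\pmod 3$, and let $x_L=0$.

The total duration $L\delta\le3\delta^{2-2H}$ tends to $0$ with $\delta$. Hence $\|J\|_1\to0$ and, by (6.5), $\|r\|_\infty\to0$. By (2.1), $\Phi(J+Z)\to\Phi(Y)$ and $\max_j|Z_{t_j}|\to0$.

Write $\Delta_j$ for the increment over $[t_j,t_{j+1}]$. Formula (6.5) gives

$$
\Delta_jr=\gamma^2\delta^{2H-1}\sum_{l=0}^{L-1}x_l\,d_{j-l},\qquad d_m=\int_m^{m+1}\kappa-\int_{m-1}^m\kappa .
$$

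The sequence $(d_m)_{m\in\mathbb Z}$ is odd and absolutely summable. It is strictly increasing for $m\ge1$, because $\kappa$ is strictly convex on $(0,\infty)$. Consequently

$$
D_H:=\sum_{m\equiv1\ (3)}d_m=\sum_{i\ge0}(d_{3i+1}-d_{3i+2})<0 .
$$

The corresponding sums over $m\equiv2$ and $m\equiv0$ are $-D_H$ and $0$.

We have $|\Delta_jr|\le C\delta^{2H-1}$, so $\sum_j|\Delta_jr|\le C$ and $\sum_j(\Delta_jr)^2\to0$. For each fixed $m$ and each residue of $j$, the number of pairs $(j,l)$ with $j-l=m$ is at most $L/3$ and is asymptotic to $L/3$. By dominated convergence in $m$,

$$
\sum_jg_j(0)\,\Delta_jr\longrightarrow\gamma^2D_H\,\mathcal A_{x,y}(b),\qquad
\mathcal A_{x,y}(b)=x\big(b(y)-b(0)\big)-y\big(b(x)-b(0)\big).
$$

The sum $\sum_jg_j(Z_{t_j})\Delta_jr$ is bounded and has the same limit.

By (6.4) and the equation for $Z$,

$$
U=-\sum_jg_j(Z_{t_j})\Delta_jr-\sum_jg_j(Z_{t_j})\Delta_jB+\mathcal R,
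$$

$$
|\mathcal R|\le C\Big(\sum_j|\Delta_jB^H|+\sum_j(\Delta_jB)^2+\sum_j(\Delta_jr)^2+L\delta(1+\|M\|_\infty)\Big).
$$

To obtain this bound, first remove the drift and the $B^H$ part of $\Delta_jZ$ using the boundedness of $g_j$. Then freeze $g_j$ at $Z_{t_j}$ using its Lipschitz property.

The sum against $\Delta_jB$ is a stochastic integral with bracket at most $CL\delta$. For a standard normal variable $\mathcal N$ and $a>0$, Jensen's inequality gives

$$
\mathbb E e^{a\sum_j|\Delta_jB^H|}\le\mathbb Ee^{aL\delta^H|\mathcal N|},\qquad
\mathbb E e^{a\sum_j(\Delta_jB)^2}\le\mathbb Ee^{aL\delta\mathcal N^2}.
$$

Both bounds tend to $1$, since $L\delta^H\le3\delta^{1-H}$ and $L\delta\to0$. Therefore $U\to-\gamma^2D_H\mathcal A_{x,y}(b)$ in probability, and $\mathbb Ee^{2U}$ is bounded uniformly in $b$ and small $\delta$.

Passing to the limit in (6.3) shows that $e^{-\gamma^2D_H\mathcal A_{x,y}}\mu$ is null. Since $\gamma^2D_H\ne0$, property (6.1) implies that $\mathcal A_{x,y}$ is constant on $\operatorname{supp}\mu$, for all $x$ and $y$. Fix $b_0\in\operatorname{supp}\mu$. Every $b\in\operatorname{supp}\mu$ then has the form

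$$
b(u)=b_0(u)+\alpha+\beta u,
$$

where $(\alpha,\beta)$ depends continuously on $b$ and ranges over a compact set.

**Step 4: the slope $\beta$ takes at most two values.** Let $x\to\infty$ along a sequence for which $b_0(x)/x$ has a limit $s_0$. Then $b(x)/x\to s:=s_0+\beta$ on $\operatorname{supp}\mu$. Apply Step 2 with $J=x\mathbf 1_{(t_*,t_*+\delta]}$ and $\delta=x^{-2}$.

By (6.5), we have $\|J+r\|_1\le C/x$, $\|r\|_\infty=o(x)$, and $r_t\to0$ for $t\ne t_*$. Since $\kappa$ is even, we also have $r_{t_*}=r_{t_*+\delta}$. By (2.1), $\Phi(J+Z)\to\Phi(Y)$ and $\|Z\|_\infty\le o(x)+C(1+\|M\|_\infty)$.

Let $\Delta$ denote the increment over $[t_*,t_*+\delta]$. The equation for $Z$ and (6.4) give

$$
x\Delta Z=s+x\Delta M+o(1),\qquad U=-(s+o(1))\,x\Delta Z,\qquad |U|\le C(1+\|M\|_\infty+x|\Delta M|).
$$

The Gaussian variable $x\Delta M$ has variance tending to $1$, and $\operatorname{Cov}(x\Delta M,M_t)=O(1/x)$. Hence $(x\Delta M,M)$ converges in law to $(\mathcal N,M)$, with $\mathcal N$ independent of $M$. The bound on $|U|$ gives uniform integrability, so

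$$
\mathbb E[e^U\Phi(J+Z)]\longrightarrow\mathbb E[e^{-s^2-s\mathcal N}]\,\mathbb E_\phi\Phi=e^{-s^2/2}\,\mathbb E_\phi\Phi ,
$$

boundedly in $b$. Thus $e^{-s^2/2}\mu$ is null. By (6.1), $(s_0+\beta)^2$ is constant on $\operatorname{supp}\mu$.

**Step 5: conclusion.** Apply (6.3) with $\Phi=1$ and a single impulse of size $z$ at time $0$. Then $U=\int_0^zb$. After dividing by $\exp\int_0^zb_0$, we get

$$
\int e^{\alpha z+\beta z^2/2}\,d\mu=0\qquad\text{for all }z\in\mathbb R .
$$

By Step 4, $\mu$ consists of two compactly supported signed measures $\mu_1,\mu_2$ in the variable $\alpha$, attached to slopes $\beta_1>\beta_2$. One of them may be zero. By uniqueness of Laplace transforms, $\mu_2$ is the convolution of $-\mu_1$ with the centered normal law of variance $\beta_1-\beta_2$.

So $\mu_2$ has a real analytic density and compact support, and must vanish. The Laplace transform of $\mu_1$ then vanishes as well. Thus $\mu=0$, which is the required contradiction. ∎

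### 6.3 Proof of Corollary 1

Almost surely, the dyadic quadratic variation of $Y$ on $[0,t]$ equals $t$. That of $X$ therefore equals $\int_0^ts(X_u)^2du$. So the path $X$ determines $s$ on its range, and then $Y_t=\int_{X_0}^{X_t}dx/s(x)$. It consequently determines $\Lambda$ on the range of $Y$.

Take two joint laws of $(\Lambda,\phi)$ that give the same law of $X$. Let $g$ be a bounded measurable function of finitely many values of $\Lambda$ in $[-R,R]$. Multiply the difference of the two laws by $g$, and let $\mu$ be the $\phi$-marginal of the result. Then $P_\mu$ vanishes on the open set

$$
O_R=\{\max Y>R,\ \min Y<-R\},
$$

because $g$ is a function of $X$ there. It suffices to show that every $\mu$ with this property is zero.

Such measures form a weak\* closed subspace. If it is nontrivial, choose a nonzero element $\mu$ by Lemma A.3. The indicator of $O_R$ is an increasing limit of nonnegative test functions, so the test functions that vanish outside $O_R$ separate measures on $O_R$. Step 1, applied to these functions, shows that $\Theta$ is constant on $\operatorname{supp}\mu$. Identity (6.3) then holds for them too.

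Let $\chi$ be a bounded Lipschitz function equal to $0$ below $R$ and to $1$ above $R+\frac12$. For any test function $\Phi$, apply (6.3) to $\Phi(Y)\chi(Y_\delta)\chi(-Y_{2\delta})$, with

$$
J=(R+1)\big(\mathbf 1_{(0,\delta]}-\mathbf 1_{(\delta,2\delta]}\big).
$$

As $\delta\to0$, both cutoffs tend to $1$ and $\Phi(J+Z)\to\Phi(Y)$. By (6.4), $U\to0$ and $|U|$ is at most a constant times $1+\|M\|_\infty$. Hence $P_\mu=0$, and Theorem 1 gives $\mu=0$, a contradiction. ∎

### 6.4 Proof of Corollary 2

The expected uniform error of linear interpolation is at most $C\sqrt{\log(2n)/n}$, by (2.1) and Lemma A.4. The definition of $\widetilde\Pi_{n,N}$ gives

$$
\mathbb E\,\rho(P_{\widetilde\Pi_{n,N}},P_\Pi)\le2\,\mathbb E\,\rho(\mathbb P_{n,N},P_\Pi)\le2N^{-1/2}+C\sqrt{\log(2n)/n}.
$$

The map $\Pi\mapsto P_\Pi$ is continuous on a $W_1$-compact set, and it is injective by Theorem 1. Its inverse is therefore uniformly continuous. Since $W_1$ is bounded, the claim follows. ∎

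### 6.5 Proof of Proposition 1

We have $Y_t=M_t+tb(0)+O_{L^2}(t^{3/2})$, and $M$ is centered given $b$. Hence

$$
\mathbb EY_t^2=\sigma^2t+\gamma^2t^{2H}+O(t^2),\qquad \operatorname{Var}Q(t)\le Ct^2/N .
$$

Since $s\ge T/\sqrt N$, it follows that for $t\in\{s,2s\}$,

$$
\eta(t)=\gamma^2(2^{2H}-2)t^{2H}(1+e_t),\qquad \mathbb E|e_t|\le Cs^{2-2H}.
$$

Put $\bar e=|e_s|+|e_{2s}|$. If $\bar e\le\frac12$, taking logarithms gives $|\widehat H-H|\le C\bar e$ and $|\widehat\gamma-\gamma|\le C\bar e\log(1/s)$. If $\bar e>\frac12$, the same bounds hold because the estimators are bounded. Finally, $\mathbb E|\widehat\sigma^2-\sigma^2|\le Cs^{2H-1}$. As $s\le C\min(N,n)^{-1/2}$, the result follows. ∎

### 6.6 Proof of Proposition 2

Call a random variable *negligible* if its sub-Gaussian norm (Lemma A.4) is at most $Ck^{-13}$. The scales were chosen so that

$$
k^3(k^6\omega)^{2-2H}+\frac{k\delta}{\omega^2}+\frac\varepsilon\delta+\frac{\tau^{1-H}\sqrt{\log(1/\tau)}}\delta\le Ck^{-13}. \tag{6.6}
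$$

We shall also use $\|F_0'\|_1\le4k^3\le C/\delta$, $\int\chi_j\le C$ and $\|\chi_j'\|_1\le C/\delta$. Integrals without limits are over $[0,1]$.

**Step 1: the exponent is exactly quadratic in the indicators of $A$.** Put $\widetilde M_s=M_{\tau s}$ and $\widetilde B_s=B_{\tau s}$. Apply (2.2) with $\Phi=1$, and then Theorem A.2 to the process $Y[f^{\psi_A}]-f^{\psi_A}$ on $[0,\tau]$. Since $(I+\varepsilon\mathcal K)^{-1}=I-\varepsilon(I+\varepsilon\mathcal K)^{-1}\mathcal K$, we obtain

$$
\mathbb E_\phi S(\psi_A)=\mathbb E\exp\Big(\mathcal L(F_A)-\int\Big(\varrho_0+\sum_{j\in A}\varrho_j\Big)b(\widetilde M+F_A)\,ds\Big), \tag{6.7}
$$

where

$$
\mathcal L(F)=\frac1{\sigma^2}\int F'\,b(\widetilde M+F)\,ds+\frac1\sigma\int b(\widetilde M+F)\,d\widetilde B-\frac\tau{2\sigma^2}\int b(\widetilde M+F)^2ds,
$$

$$
\varrho_0=\frac{\varepsilon}{\sigma^2}(I+\varepsilon\mathcal K)^{-1}\mathcal KF_0',\qquad \varrho_j=(I+\varepsilon\mathcal K)^{-1}\mathcal K\chi_j' .
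$$

The Neumann series gives

$$
\|\varrho_0\|_1+\|\varrho_j-\mathcal K\chi_j'\|_1\le C\varepsilon/\delta,\qquad\|\mathcal K\chi_j'\|_1\le C/\delta . \tag{6.8}
$$

Let $g_0=b(\widetilde M+F_0)$ and $g_j=b(\widetilde M+F_0+F_j)-g_0$. These functions are bounded by $2K$, and $g_j$ is supported in $I_j$. Because the $I_j$ are disjoint,

$$
b(\widetilde M+F_A)=g_0+\sum_{j\in A}g_j,\qquad
\mathcal L(F_A)=\mathcal L(F_0)+\sum_{j\in A}\big(\mathcal L(F_0+F_j)-\mathcal L(F_0)\big).
$$

The exponent in (6.7) therefore equals $\sum_{j\in A}\lambda_j(b)+\mathcal E(A)$, where

$$
\mathcal E(A)=e_0+\sum_{j\in A}e_j+\sum_{j,j'\in A,\ j\ne j'}e_{jj'}, \tag{6.9}
$$

$$
e_0=\mathcal L(F_0)-\int\varrho_0g_0,\qquad e_{jj'}=-\int\varrho_jg_{j'},
$$

$$
e_j=\mathcal L(F_0+F_j)-\mathcal L(F_0)-\int\varrho_0g_j-\int\varrho_jg_j-\int\varrho_jg_0-\lambda_j(b).
$$

These coefficients do not depend on $A$. We show next that they are all negligible.

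**Step 2: the terms $\mathcal L(F)$.** Let $F$ be $F_0$ or $F_0+F_j$. Then $F(0)=F(1)=0$ and $\|F'\|_1\le C/(\varepsilon\delta)$. The last two terms of $\mathcal L(F)$ have sub-Gaussian norm at most $C\sqrt\tau$.

For the first term, let $p=\lceil1/\varepsilon\rceil$ and $s_i=i/p$, and put

$$
\Omega=\max_{i<p}\ \sup_{s_i\le s\le s_{i+1}}|\widetilde M_s-\widetilde M_{s_i}| .
$$

Replacing $\widetilde M_s$ by $\widetilde M_{s_i}$ on $[s_i,s_{i+1}]$ changes $\int F'b(\widetilde M+F)$ by at most $K\|F'\|_1\Omega$. If $G$ is a primitive of $b$, the modified integral equals

$$
G(\widetilde M_1)-G(0)-\sum_{i<p}\Big[G\big(\widetilde M_{s_{i+1}}+F(s_{i+1})\big)-G\big(\widetilde M_{s_i}+F(s_{i+1})\big)\Big].
$$

Since $|b|\le K$, its absolute value is at most $2Kp\Omega$. Hence $|\int F'b(\widetilde M+F)|\le C\Omega/(\varepsilon\delta)$.

By Lemma A.4, this bound has sub-Gaussian norm at most

$$
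\frac C{\varepsilon\delta}\sqrt{\tau\varepsilon\log(1/\tau)}\le\frac C\delta\,\tau^{1-H}\sqrt{\log(1/\tau)} .
$$

By (6.6), $\mathcal L(F)$ is negligible. By (6.8), so are $\int\varrho_0g_0$ and $\int\varrho_0g_j$.

**Step 3: the terms containing $\varrho_j$.** We may replace $\varrho_j$ by $\mathcal K\chi_j'=(\kappa*\chi_j)'$, and then $\widetilde M$ by $0$. By (6.8), the error is at most $C(\varepsilon+\|\widetilde M\|_\infty)/\delta$, which is negligible. Let $j=(l,r)$. There are three terms to examine.

*(a) The term $\int\varrho_jg_{j'}$ with $j'\ne j$.* The intervals $I_j$ and $I_{j'}$ are at distance at least $\omega/2$. Hence $|(\kappa*\chi_j)'|\le C\omega^{-2}$ on $I_{j'}$, and the integral is $O(\delta/\omega^2)$.

*(b) The term $\int\varrho_jg_j$.* It becomes

$$
\int_{I_j}(\kappa*\chi_j)'\,\big[b(y_l+F_j)-b(y_l)\big]\,ds .
$$

The first factor is odd about the center of $I_j$, and the second is even. The integral is therefore zero.

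*(c) The term $\int\varrho_jg_0$.* Integration by parts gives

$$
-\int(\kappa*\chi_j)'\,b(F_0)\,ds=\int\kappa*\chi_j\,d\nu_b .
$$

Here $\nu_b$ is the Stieltjes measure of $b(F_0)$, together with the atoms $b(0)$ at $0$ and $-b(0)$ at $1$. Its total variation is at most $Ck^3$.

The part of $\nu_b$ in $[u_l-\delta,u_l]$ has mass exactly $\lambda_j(b)$, also when $l=0$, and total variation at most $Kk$. On this interval, $\kappa*\chi_j=1+O(\delta/\omega)$, because $\int\chi_j=1/\kappa(r\omega)$.

The rest of $\nu_b$ lies at distance at least $\ell/4$ from $I_j$. There,

$$
0\le\kappa*\chi_j\le\kappa(\ell/4)/\kappa(r\omega)\le C(k^6\omega)^{2-2H}.
$$

By (6.6), $\int\kappa*\chi_j\,d\nu_b=\lambda_j(b)+O(k^{-13})$. All coefficients in (6.9) are thus negligible.

**Step 4: conclusion.** By Lemma 1,

$$
\|\mathcal E\|_*\le\Xi:=|e_0|+2\sum_j|e_j|+4\sum_{j\ne j'}|e_{jj'}| .
$$

The sub-Gaussian norm of $\Xi$ is at most $Cq^2k^{-13}\le C/k$. By (6.7), $m_b=\mathbb E[w_b\,e^{\mathcal E}]$. Submultiplicativity and $\|w_b\|_*=1$ now give

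$$
\|m_b-w_b\|_*\le\mathbb E\|e^{\mathcal E}-1\|_*\le\mathbb E[e^\Xi-1]\le C/k .\qquad∎
$$

### 6.7 Proof of Theorem 2

**Upper bound.** The Neumann series in $L^\infty$ gives $\|\psi_A\|_\infty\le k^C$. The scales $\omega,\delta,\tau$ do not depend on $\Theta$, and $H\mapsto\mathcal K$ is Lipschitz in operator norm on $L^\infty$. Hence

$$
\|\widehat\psi_A-\psi_A\|_\infty+\Big|\widehat v_A-\int\psi_A\Gamma\psi_A\Big|\le k^C|\widehat\Theta-\Theta| .
$$

The function $F_A'$ is a step function with at most $k^C$ jumps, and $\mathcal K$ maps $L^\infty$ boundedly into the Hölder space of order $2H-1$. So, on $[0,\tau]$, $\psi_A$ is the sum of such a step function and a function of Hölder norm at most $k^C$. Averaging over the cells of the grid therefore changes it by at most $k^Ch^c$ in $L^2[0,T]$. This holds uniformly in $\Theta$, and so also for $\widehat\psi_A$.

For deterministic $\psi$, the variable $\int\psi\,dY$ is the sum of a centered Gaussian variable with variance at most $C\|\psi\|_2^2$ and a term bounded by $K\|\psi\|_1$. In particular, $\mathbb ES(\psi_A)^2\le e^{k^C}$.

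Condition on $\widehat\Theta$, which is independent of the subjects $i>N_1$, and use $|e^x-e^y|\le|x-y|(e^x+e^y)$ with the Cauchy–Schwarz inequality. For every $A$, we obtain

$$
\mathbb E\Big|\widehat w(A)-\int m_b(A)\,\Pi(db)\Big|\le e^{k^C}\big(\mathbb E|\widehat\Theta-\Theta|+h^c+N^{-1/2}\big).
$$

We have $\|w\|_*\le2^q\sum_A|w(A)|$ and $q\le3k^6$. Propositions 1 and 2 thus yield

$$
\mathbb E\|\widehat w-w_\Pi\|_*\le C/k+e^{k^C}\min(N,n)^{-c}.
$$

If $c_0$ is small enough, the right side is at most $C/k$. By the definition of the estimator, $\|w_{\widehat\Pi_{n,N}}-w_\Pi\|_*\le2\|\widehat w-w_\Pi\|_*$. Lemma 1 completes the proof of the first assertion.

**Lower bound.** Let $m=\lceil\log_2(4N)\rceil$. Divide $[0,1]$ into $m$ equal intervals and place a tent of slope $1$ on each. The sums of subsets of these tents are $2^m\ge4N$ elements of $\mathcal B_0$, at mutual distances at least $1/(4m)$. Label $4N$ of them as $b_{a,0},b_{a,1}$, for $1\le a\le2N$.

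For $\theta\in\{0,1\}^{2N}$, let $\Pi_\theta$ be uniform on $\{b_{a,\theta_a}:1\le a\le2N\}$. Then

$$
W_1(\Pi_\theta,\Pi_{\theta'})\ge\frac1{4m}\cdot\frac{\#\{a:\theta_a\ne\theta_a'\}}{2N}.
$$

Draw $\theta$ uniformly. The functions $b_1,\dots,b_N$ reveal at most $N$ of its coordinates, and the others remain independent and uniform. Given these functions, the trajectories carry no further information about $\theta$.

Let $\theta'$ be an independent draw from the posterior. Then $\mathbb EW_1(\Pi_\theta,\Pi_{\theta'})\ge1/(16m)$. By the triangle inequality, every estimator has Bayes risk at least $1/(32m)$. ∎

## A Appendix

**Theorem A.1 (Cameron–Martin; see [2]).** *Let $(M,\xi)$ be jointly Gaussian and centered, with $M$ a continuous process and $\xi$ real. Under the measure with density $\exp(\xi-\frac12\operatorname{Var}\xi)$, the process $M$ has the original law of $(M_t+\operatorname{Cov}(M_t,\xi))_t$.*

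**Theorem A.2 (Girsanov; see [14]).** *Let $b\in\mathcal B_0$, let $f$ be continuous, and let $Z$ solve $Z_t=\int_0^tb(Z_u+f_u)\,du+M_t$ on $[0,\tau]$. Then $Z$ has the law of $M$ under the measure with density*

$$
\exp\Big(\frac1\sigma\int_0^\tau b(M_t+f_t)\,dB_t-\frac1{2\sigma^2}\int_0^\tau b(M_t+f_t)^2dt\Big).
$$

This is the usual theorem for $B$, applied conditionally on $B^H$.

**Lemma A.3 (after de Branges [3]).** *Let $\mathcal M$ be a nontrivial weak\* closed subspace of the finite signed measures on a compact metric space. There is a nonzero $\mu\in\mathcal M$ such that every real continuous function $g$ on $\operatorname{supp}\mu$ with $g\mu\in\mathcal M$ is constant.*

*Proof.* By the Banach–Alaoglu and Krein–Milman theorems, the unit ball of $\mathcal M$ for the total variation norm has an extreme point $\mu$. It necessarily has norm one. After an affine change, assume $0<g<1$. The norms of $g\mu$ and $(1-g)\mu$ add up to one, so $\mu$ is a convex combination of their normalizations. By extremality, $g\mu$ is proportional to $\mu$. Thus $g$ is constant $|\mu|$-almost everywhere, and hence on the support. ∎

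**Lemma A.4 (sub-Gaussian bounds; see [14, 17]).** *Let $\|\xi\|_{\mathrm{sg}}=\inf\{a>0:\mathbb Ee^{\xi^2/a^2}\le2\}$. This is a norm, and:*

1. $\|\max_{i\le p}|\xi_i|\|_{\mathrm{sg}}\le C\sqrt{\log(2p)}\,\max_i\|\xi_i\|_{\mathrm{sg}}$;
2. $\|\sup_{t\le u}|M_t|\|_{\mathrm{sg}}\le C\sqrt u$ *for $u\le T$ and $\Theta\in\mathcal T$;*
3. $\|\int_0^ug_t\,dB_t\|_{\mathrm{sg}}\le Ca\sqrt u$ *for progressively measurable $g$ with $|g|\le a$.*
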